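# Monotone programs for fuzzy simulations over the Gödel structure need nearly quintic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen recently used fuzzy minimax nets to compute greatest fuzzy simulations and directed simulations over the Gödel structure in time $O((m+n)n)$, for graphs with $n$ vertices and $m$ edges over a fixed signature. His algorithm chooses the order of its steps by comparing truth values. We study the cost of fixing this order in advance. Our model consists of *monotone programs*: straight-line programs with arbitrary binary fuzzy connectives that respect the polarity of the inputs. For every $\varepsilon>0$, such a program needs $\Omega(n^{5-\varepsilon})$ operations to compute one entry of the greatest fuzzy simulation, even for crisp inputs over a fixed signature. If $n$ vertex labels are allowed, the bound is $\Omega(mn^{3-\varepsilon})$ for all $n\le m\le n^2$. Fixed-point iteration meets both bounds up to the factor $n^\varepsilon$. The bounds extend to directed simulations when the two roles of each edge degree are independent inputs. They also extend to adaptive monotone algorithms over sufficiently large direct powers of the Gödel structure.

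## 1. Introduction

Nguyen [1] showed that the greatest correct marking of a fuzzy minimax net [2] over the Gödel structure can be found in linear time after sorting. Consider two fuzzy graphs over a fixed signature, with $n$ vertices and $m$ edges in total. Applied to their net, his algorithm gives the greatest fuzzy simulation or directed simulation in time $O((m+n)n)$. It compares truth values to decide which node to treat next. In contrast, iterating the defining equations [3] requires no decisions. It can be run as a fixed sequence of $O((m+n)n^3)$ meets, joins and residua.

Can the speed of the first method be combined with the fixed schedule of the second? There are two reasons to ask.

- A fixed sequence of operations is what a circuit or a branch-free implementation executes.
- Such a sequence remains correct when the truth values are vectors of degrees. These cannot be sorted, so the algorithm of [1] does not apply to them directly.

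We show that the answer is negative for *monotone programs*. These may use any t-norms, t-conorms, residua, negations or averages. The only condition is that each operation respects polarity: the result increases with the degrees of the simulating graph and decreases with those of the simulated graph.

We prove that monotone programs need $\Omega(n^{5-\varepsilon})$ operations over a fixed signature. With up to $n$ vertex labels, they need $\Omega(mn^{3-\varepsilon})$ operations at every density $n\le m\le n^2$. Thus plain iteration is nearly optimal in this model. Over a fixed signature, almost the whole factor $n^2$ that [1] gains on dense graphs is lost. The best earlier bound known to us is cubic. It follows from monotone matrix multiplication, and it concerns lattice operations and the whole output relation.

The main difficulty is that the net has about $n^3$ edges but only about $n^2$ independent weights. Each edge degree of a graph occurs about $n$ times in the net, and a program may exploit this repetition. Our bound is nearly the power $5/2$ of the number of inputs.

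Section 2 fixes the model and gives the upper bound. Section 3 proves a lower bound for a reachability problem in which one input controls many arcs. Section 4 transfers it to fuzzy simulations. Section 5 reviews earlier work and credits the techniques used, and Section 6 concludes.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 2.1. Fuzzy graphs and simulations

The Gödel structure is $[0,1]$ with $\wedge=\min$, $\vee=\max$ and the residuum $a\Rightarrow b$, which equals $1$ if $a\le b$ and $b$ otherwise.

A *fuzzy graph* $G=\langle V,E,L,\Sigma_V,\Sigma_E\rangle$ has edge degrees $E_r(x,y)\in[0,1]$ and label degrees $L(x)(p)\in[0,1]$, for $x,y\in V$, $r\in\Sigma_E$ and $p\in\Sigma_V$. All sets are finite. The graph is *crisp* if all its degrees are $0$ or $1$.

For graphs $G,G'$ over the same signature and $Z:V\times V'\to[0,1]$, put

$$\Phi(Z)(x,x')=\bigwedge_p\big(L(x)(p)\Rightarrow L'(x')(p)\big)\ \wedge\ \bigwedge_{r,y}\Big(E_r(x,y)\Rightarrow\bigvee_{y'}\big(E'_r(x',y')\wedge Z(y,y')\big)\Big).\tag{1}$$

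A *fuzzy simulation* is a relation $Z$ with $Z\le\Phi(Z)$. *Fuzzy directed simulations* are obtained by adding to (1) the conjunct

$$\bigwedge_{r,y'}\Big(E'_r(x',y')\Rightarrow\bigvee_{y}\big(E_r(x,y)\wedge Z(y,y')\big)\Big).\tag{2}$$

The minimax net of [1] has a min-node for each pair $(x,x')$ and a max-node for each join in (1) and (2).

For crisp graphs the greatest fuzzy simulation is crisp. We say that a pair *fails* if its value is $0$. The failing pairs form the least set closed under two rules:

- $(x,x')$ fails if $x$ has a label that $x'$ lacks;
- $(x,x')$ fails if $x$ has an $r$-successor $y$ such that $(y,y')$ fails for every $r$-successor $y'$ of $x'$.

### 2.2. Monotone programs

**Definition 2.1.** Suppose that each input has a sign, positive or negative. A *monotone program* is a sequence of signed *lines*. Each line is one of the following:

- an input, with its given sign;
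- a constant in $[0,1]$;
- $\varphi(g_1,g_2)$, for earlier lines $g_1,g_2$ and a function $\varphi:[0,1]^2\to[0,1]$.

In the last case, $\varphi$ must be non-decreasing in each argument that has the sign of the new line, and non-increasing in each other argument. Different lines may use different functions. Outputs are positive lines. The *size* is the number of lines.

If all lines have the same sign, all operations are non-decreasing. We then forget the signs and speak of a *monotone real circuit* [4, 5].

A *frame* specifies $V$, $V'$, the signature and the permitted edges. It is *complete* if all edges are permitted. Its inputs are the label degrees and the degrees of the permitted edges. Those of $G$ are negative and those of $G'$ are positive, as in (1).

In a directed simulation, each edge degree occurs with both signs. In the *split form* of that problem, the degrees in (2) are separate inputs, with the signs they have in (2). The program must then be correct whether or not the two copies agree. The marking algorithm of [1] has this property.

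**Lemma 2.2.** *Consider a frame with $n$ vertices, $m$ permitted edges, $O(n)$ vertex labels and $O(1)$ edge labels. A monotone program of size $O((m+n)n^3)$ over $\wedge,\vee,\Rightarrow$ computes its greatest fuzzy simulation. The same holds for directed simulations in split form.*

*Proof.* Let $Z_0=1$ and $Z_{k+1}=\Phi(Z_k)$. The label part of (1) is computed once, with $O(n^3)$ lines. Each round then takes $O((m+n)n)$ lines. The sequence is non-increasing and takes values in a finite set, so it stabilizes at the greatest fuzzy simulation $Z$.

Let $A_k$ be the set of pairs on which $Z_k$ and $Z$ agree. It suffices to show that $A_k$ grows in each round until it contains all pairs.

Suppose that some pair is outside $A_k$, and let $a<1$ be the least value of $Z$ outside $A_k$. Take the least $j>k$ such that $Z_j(x,x')=a$ for some $(x,x')\notin A_k$. The map $\psi$ that fixes $[0,a]$ and sends $(a,1]$ to $1$ commutes with $\wedge,\vee,\Rightarrow$. The relations $Z_{j-1}$ and $Z_k$ agree on $A_k$ and exceed $a$ elsewhere. Hence $\psi\circ Z_{j-1}=\psi\circ Z_k$, and so $\psi\circ Z_j=\psi\circ Z_{k+1}$. This gives $Z_{k+1}(x,x')=a=Z(x,x')$.

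The conjunct (2) does not affect the argument. ∎

## 3. Bounding circuits for reachability with shared arcs

In this section, we define a Boolean function $F$ and bound the size of its monotone real circuits from below.

The idea is as follows. On suitable rejected inputs, each line of a circuit can be approximated using only a few rows and columns of a grid. To accept a long path in the grid, the circuit must then build the path by joining subpaths. Each line can join subpaths only at its own few rows and columns. For a random path, few lines are useful, and the useful ones rarely come in the right order.

### 3.1. The function

Fix $0<\delta\le1$. Constants in this section may depend on $\delta$. Let $D$ be a large integer and let $1\le h<D$. Put

$$W=\{0,1\}^D,\qquad b=\lceil2^{\delta D}\rceil,\qquad d=3D^2.$$

For $x\in W$ and a bit $a$, the word $x\cdot a\in W$ is obtained by deleting the first bit of $x$ and appending $a$.

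The *main rows* are the elements of $U=W\times[b]$. Each $u\in U$ has two *auxiliary rows* $u^0$ and $u^1$. The *columns* are the elements of $C=W\times[d]\times[b]$. We write $\bar u,\bar z\in W$ for the first components of $u\in U$ and $z\in C$. A *cell* is a pair consisting of a row and a column.

Each column $z$, and one extra symbol $\star$, has a set of *options*:

$$O_z=\{\mathrm{stop}\}\cup\big\{(a,z')\in\{0,1\}\times C:\ \bar z'\in\{\bar z\cdot0,\bar z\cdot1\}\big\},\qquad O_\star=\{0,1\}\times C.$$

We form a digraph on the cells and two further vertices $s,t$. Its arcs are switched on by Boolean inputs of two kinds.

- The input $X(u,z,o)$, for $u\in U$, $z\in C\cup\{\star\}$ and $o\in O_z$, controls one arc. Its tail is $(u,z)$, or $s$ if $z=\star$. Its head is $(u^a,z')$ if $o=(a,z')$, or $t$ if $o=\mathrm{stop}$.
- The input $Y(u,a,u')$, for $u,u'\in U$ and a bit $a$, exists when $\bar u'$ and $\bar u\cdot0$ agree in their first $D-h-1$ bits. It controls the arcs $(u^a,z)\to(u',z)$ for **all** $z\in C$.

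We put $F=1$ if $s$ reaches $t$, and $F=0$ otherwise.

### 3.2. Approximating each line with few coordinates

Let $K$ be a finite set of *coordinates*, each with a non-empty domain of size at most $Q$. An *assignment* $c$ gives a value to every coordinate. A partial assignment $\alpha$ is *small* if the size $|\alpha|$ of its domain is at most $w$. Here $Q\ge2$ and $w\ge1$ are constants.

**Lemma 3.1.** *Consider a monotone real circuit with lines $g=1,\dots,S$ whose inputs are functions of $c$. Write $g(c)$ for the value of line $g$. There are sets $R_g\subseteq K$ of size $O(\log^w(2S|K|))$, and numbers $v_g(\alpha)\in[0,1]$ for all small $\alpha$, such that:*

*(a) $v_g(\alpha)=v_g(\alpha|_{R_g})$;*

*(b) if $g=\varphi(g_1,g_2)$, then $v_g(\alpha)\ge\varphi(v_{g_1}(\alpha),v_{g_2}(\alpha))$;*

*(c) $\min_{c\supseteq\alpha}g(c)\le v_g(\alpha)\le\max_c g(c)$.*

*Proof.* Choose $c$ uniformly at random. Let $A$ be the number of small partial assignments, and put $\eta=Q^{-w}/(3SA)$. Choose an integer $p\ge2$ with $p=O(\log(2S|K|))$ and

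$$(1-Q^{-w})^p\le\eta(2p)^{-w}.$$

Put $\eta_j=\eta(2p)^{-j}$.

Let $\Omega_0$ be the set of all assignments. For $g=1,\dots,S$ and small $\alpha$, let $\theta_g(\alpha)$ be the largest $\theta\in[0,1]$ with

$$\Pr[c\in\Omega_{g-1},\ c\supseteq\alpha,\ g(c)<\theta]\le\eta_{|\alpha|}.\tag{3}$$

It exists because the left side is left-continuous in $\theta$ and vanishes at $0$. Obtain $\Omega_g$ from $\Omega_{g-1}$ by removing, for every small $\alpha$, the event in (3) with $\theta=\theta_g(\alpha)$. Define

$$v_g(\alpha)=\max_{\beta\subseteq\alpha}\theta_g(\beta).$$

Every $c\in\Omega_g$ extending $\alpha$ satisfies $g(c)\ge v_g(\alpha)$. So if $g=\varphi(g_1,g_2)$, the event in (3) is empty for $\theta=\varphi(v_{g_1}(\alpha),v_{g_2}(\alpha))$. This proves (b). The event is also empty for $\theta=\min_{c\supseteq\alpha}g(c)$, which gives the first inequality of (c).

The total probability removed is at most $Q^{-w}/3$. Thus $\Pr[c\in\Omega_{g-1},\,c\supseteq\beta]>\eta$ for every small $\beta$. This gives the second inequality of (c).

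Call a small $\alpha$ *essential* if $\theta_g(\alpha)>\theta_g(\beta)$ for all $\beta\subsetneq\alpha$. Let $R_g$ be the union of the domains of the essential assignments. An inclusion-minimal maximizer in the definition of $v_g(\alpha)$ is essential, so (a) holds.

To bound $R_g$ we use the sunflower lemma [6]. It states that more than $j!(k-1)^j$ distinct sets of size $j$ include $k$ sets whose pairwise intersections are all equal.

Suppose that the essential assignments have more than $w!(pQ^w)^w$ different domains of some size $j\ge1$. Then $pQ^w$ of these domains form a sunflower. Choose an essential assignment on each. Some $p$ of them, say $\alpha_1,\dots,\alpha_p$, have the same restriction $\beta$ to the common intersection, and $|\beta|<j$. Put $\theta=\min_i\theta_g(\alpha_i)$, so that $\theta>\theta_g(\beta)$. The domains are disjoint outside the domain of $\beta$. Hence

$$\Pr[c\in\Omega_{g-1},\,c\supseteq\beta,\,g(c)<\theta]\le p\eta_j+(1-Q^{-w})^p\le2p\eta_j\le\eta_{|\beta|}.$$

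This contradicts the maximality of $\theta_g(\beta)$. Therefore $|R_g|\le w^2w!(pQ^w)^w$. ∎

### 3.3. Assembling a random walk

Let $P$ be a doubly stochastic matrix on $N$ *sites* such that all entries of $P^D$ equal $1/N$. Let $(\xi_j)_{j\in\mathbb Z}$ be its stationary Markov chain, and let $T\ge40D^2$. The walk is *spread* if no site occurs more than $d$ times among $\xi_1,\dots,\xi_{T-1}$.

Let $B_1,\dots,B_S$ be fixed sets of at most $\kappa$ sites each, where $\kappa\ge1$. Their *weights* are

$$\mu_g=\sum_{k=1}^{2D}\ \sum_{\xi,\xi'\in B_g}P^k(\xi,\xi'),\qquad \mu=\sum_g\mu_g.$$

A position $j\in\{0,\dots,T\}$ is *present at time $g$* if $j\in\{0,T\}$ or $\xi_j\in B_g$.

The intervals $[j,j+1]$ are *assembled* at time $0$, and assembled intervals stay assembled. At time $g$, assembled intervals $[i,j]$ and $[j,k]$ yield the assembled interval $[i,k]$ if $i,j,k$ are all present. This rule may be used any number of times at time $g$.

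**Example 3.2.** List the sets $\{\xi,\xi'\}$ for all transitions of the chain, and repeat the list $T$ times. This assembles $[0,2],[0,3],\dots,[0,T]$ for every walk, as fixed-point iteration would. Other schedules may grow intervals from many starting points or merge long intervals. The next lemma covers all of them.

**Lemma 3.3.** *Let $\lambda=\lfloor T/(30D^2)\rfloor$. The probability that the walk is spread and $[0,T]$ is assembled by time $S$ is at most*

$$2\left(\frac{(120e)^3\kappa^2d^2D^6\,\mu}{NT}\right)^{\lambda}.$$

*Proof.* Suppose that the event occurs. Then there is a binary tree of intervals with root $[0,T]$ and unit leaves. Each inner node $[i,k]$ has children $[i,j]$ and $[j,k]$, and carries a time at which $i,j,k$ are present. The times do not decrease towards the root.

*Selecting joins.* Call a node *short* if its length is less than $2D$. The maximal short nodes cover $[0,T]$ and have disjoint interiors, so there are more than $T/(2D)$ of them.

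Call a maximal short node *good* if its sibling has length at least $D$. If it is not good, its own length exceeds $D$, and its sibling is maximal short and good. So more than $T/(4D)$ nodes are good.

Reversing the walk replaces $P$ by its transpose and preserves $\mu$ and all hypotheses. At the cost of a factor $2$ in probability, we may therefore assume that more than $T/(8D)$ good nodes are right children. Discard the rightmost of them and keep every $3D$-th of the rest. At least $\lambda$ remain.

This gives inner nodes $[i_\ell,k_\ell]$, split at $j_\ell$ at time $g_\ell$, for $\ell=1,\dots,\lambda$. They satisfy

$$i_\ell\le j_\ell-D,\qquad j_{\ell+1}\ge j_\ell+3D,\tag{4}$$

as well as $j_\ell<k_\ell\le j_\ell+2D$ and $k_\ell<T$. If $\ell<\ell'$ and $i_\ell=i_{\ell'}$, the first node is a descendant of the second, so $g_\ell\le g_{\ell'}$.

*Shapes.* Call the list of pairs $(i_\ell,j_\ell)$ the *shape*. The intervals $[i_\ell,j_\ell]$ are tree nodes and do not cross. Hence $i_\ell$ is the largest of $i_\ell,\dots,i_\lambda$ that is less than $j_\ell$. The shape is thus determined by the set of the $j_\ell$ and the multiset of the $i_\ell$. The number of shapes is at most

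$$\binom T\lambda\binom{2T}\lambda\le(2eT/\lambda)^{2\lambda}.$$

*Tickets.* Give position $0$ the *name* $0$. Give a position $0<i<T$ the name $(\xi_i,k)$, where $k$ counts the occurrences of $\xi_i$ among $\xi_1,\dots,\xi_i$. Different positions have different names.

A *ticket* is a triple $(\nu,g,\tau)$ with $g\in[S]$, $\nu\in\{0\}\cup(B_g\times[d])$ and $\tau\in[\kappa d]$. There are at most $2\kappa^2d^2$ tickets for each $g$.

The $\ell$-th join receives the ticket consisting of the name of $i_\ell$, the time $g_\ell$, and the number of indices $\ell'\le\ell$ with $g_{\ell'}=g_\ell$. This number is at most $\kappa d$, because the walk is spread and the positions $j_{\ell'}$ are distinct. The $\lambda$ tickets are distinct. Those with the same name are issued in increasing lexicographic order of $(g,\tau)$.

*The union bound.* Fix a shape satisfying (4) and an unordered set $\mathcal A$ of $\lambda$ tickets. Perform the following tests on a random walk. In test $\ell$, take the least unused ticket of $\mathcal A$ that bears the name of $i_\ell$, and let $g$ be its time. The test passes if this ticket exists, $\xi_{j_\ell}\in B_g$, and $\xi_{j_\ell+k}\in B_g$ for some $1\le k\le2D$. The walk considered above passes all tests for its own shape and tickets.

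By (4), the chain up to index $j_\ell-D$ determines both the earlier outcomes and the ticket taken in test $\ell$. Given this part of the chain, $\xi_{j_\ell}$ is uniform. So the test passes with conditional probability at most $\mu_g/N$.

By backward induction, the conditional probability of passing all remaining tests is at most the product of $\mu_g/N$ over the unused tickets. Summing over $\mathcal A$ gives at most

$$\frac1{\lambda!}\left(\frac{2\kappa^2d^2\mu}{N}\right)^\lambda\le\left(\frac{2e\kappa^2d^2\mu}{N\lambda}\right)^\lambda.$$

Multiply by twice the number of shapes and use $\lambda\ge T/(60D^2)$. ∎

### 3.4. From circuits to assemblies

Fix a monotone real circuit for $F$ with $S\le2^{5D}$ lines, the last of which is the output. Put

$$w=3\lceil6/\delta\rceil,\qquad q=w5^w,\qquad Q=2^q.$$

**Rejected inputs.** We obtain rejected inputs from two-colourings of the cells. Independent colours would not work, since nearly every input $Y$ would then control an arc from colour $1$ to colour $0$. We instead derive the colours from the rows and columns.

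The coordinates are the rows and columns. An assignment $c$ gives each row $\rho$ a set $c(\rho)\subseteq[q]$ and each column $z$ an element $c(z)\in[q]$. The cell $(\rho,z)$ has colour $1$ if $c(z)\in c(\rho)$, and colour $0$ otherwise. In every colouring below, $s$ has colour $1$ and $t$ has colour $0$.

Set an input $X$ to $1$ unless its arc goes from colour $1$ to colour $0$. Set $Y(u,a,u')=1$ exactly when $c(u^a)\subseteq c(u')$. No arc that is switched on goes from colour $1$ to colour $0$, so $F=0$ for every $c$. Each input is defined in terms of at most four coordinates.

Apply Lemma 3.1, and define sets $K_g$ as follows:

- for $g=\varphi(g_1,g_2)$, let $K_g=R_g\cup R_{g_1}\cup R_{g_2}$;
- for an input line, let $K_g$ consist of $R_g$ and the coordinates of that input;
- for a constant line, let $K_g=R_g$.

In all cases $|K_g|=D^{O(1)}$.

**Active coordinates.** For each $x\in W$, choose a uniformly random main row in $\{x\}\times[b]$. Call it and its two auxiliary rows *active*. For each $(y,k)\in W\times[d]$, choose a uniformly random *active* column $z_{y,k}\in\{(y,k)\}\times[b]$. All choices are independent.

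If $K_g$ has more than $w$ active coordinates, then it has $w/3$ active coordinates that come from different choices. This has probability at most

$$(|K_g|/b)^{w/3}\le D^{O(1)}2^{-6D}.$$

Since $S\le2^{5D}$, we can fix the choices so that, for every $g$, the set $I_g$ of active coordinates in $K_g$ has size at most $w$.

**Hiding the row structure.** Let $\sigma$ be uniformly random among the permutations of $W$ that preserve the first $D-h$ bits. Let $u_x$ be the active main row with first component $\sigma(x)$. The input $Y(u_x,a,u_{x\cdot a})$ exists for all $x$ and $a$. Indeed, both $\sigma(x\cdot a)$ and $\sigma(x)\cdot0$ begin with bits $2,\dots,D-h$ of $x$.

Let $P_0$ be the chain on $W$ that moves from $x$ to $x\cdot a$ for a uniform bit $a$. Our sites are the $N=4^D$ elements of $W\times W$, with $P=P_0\otimes P_0$. This matrix is doubly stochastic, and all entries of $P^D$ equal $1/N$. Define $B_g=W_g\times W'_g$, where

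$$W_g=\{x: I_g\text{ contains }u_x,\ u_x^0\text{ or }u_x^1\},$$

$$W'_g=\{y: I_g\text{ contains a column }z\text{ with }\bar z\in\{y,\,y\cdot0,\,y\cdot1\}\}.$$

Thus $|W_g|\le w$ and $|W'_g|\le3w$.

**Lemma 3.4.** *For some $\sigma$, we have $\mu\le12Dw^32^{-h}S$.*

*Proof.* The set $W_g$ is the image under $\sigma^{-1}$ of a set that does not depend on $\sigma$. Let $x,x'$ belong to that set, and let $k\ge1$. We bound the expectation of $P_0^k(\sigma^{-1}x,\sigma^{-1}x')$.

Suppose that $x\ne x'$. Given $\sigma^{-1}x$, the word $\sigma^{-1}x'$ is uniform on at least $2^h-1$ words. The expectation is therefore at most $2^{1-h}$.

Suppose that $x=x'$. Then the expectation is at most $2^{-h}\operatorname{tr}P_0^k$. The trace is $1$, because $P_0$ is stochastic and $P_0^D$ has rank one.

Finally, $\sum_{y,y'\in W'_g}P_0^k(y,y')\le3w$. Hence $\mathbb E\mu_g\le2D\cdot w^22^{1-h}\cdot3w$, and we sum over $g$. ∎

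Fix such a $\sigma$.

**Balanced assignments.** We next show that, on at most $w$ rows and columns, the cells can be coloured freely subject to the shared arcs.

Say that $u_x^a$ is *attached* to $u_{x\cdot a}$. The active rows split into triples, each consisting of a main row and the two auxiliary rows attached to it. A pattern of bits on a set of active rows is *admissible* if no row with bit $1$ is attached to a row with bit $0$.

Each triple has five admissible patterns. Choose one uniformly and independently for each triple, and call the resulting distribution $\mathcal D$. On at most $w$ rows, every admissible pattern has a probability that is a positive multiple of $5^{-w}$. All other patterns have probability $0$.

An assignment $\alpha$ on a set $I$ of at most $w$ active coordinates is *balanced* if:

- the columns in $I$ have distinct values; and
- for uniform $i\in[q]$, the pattern $\rho\mapsto\mathbf 1[i\in\alpha(\rho)]$ on the rows in $I$ is distributed as under $\mathcal D$.

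Restrictions of balanced assignments are balanced. The *cells of $I$* are those with both coordinates in $I$.

**Lemma 3.5.** *Let $J\subseteq I$ be sets of at most $w$ active coordinates, and let $\alpha$ be balanced on $J$. Let $\chi$ be a colouring of the cells of $I$ that agrees with $\alpha$ on the cells of $J$ and has an admissible pattern in each column. Then $\alpha$ extends to a balanced assignment on $I$ that induces $\chi$.*

*Proof.* Choosing the sets for the new rows amounts to extending the pattern of each index $i\in[q]$ from the rows of $J$ to the rows of $I$. Balance prescribes how many indices must receive each admissible pattern. This number is an integer and is at least $q5^{-w}=w$. For a pattern on $J$, the prescribed numbers of its extensions add up to the number of indices that currently have it.

For each column $z\in J$, give the index $\alpha(z)$ the pattern $\chi(\cdot,z)$. This extends its current pattern. These indices are distinct and there are at most $w$ of them, so no prescribed number is exceeded. Extend the patterns of the remaining indices so that all prescribed numbers are met.

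Finally, give each new column $z$ an index with pattern $\chi(\cdot,z)$ that no other column uses. This is possible because there are at least $w$ indices with that pattern and at most $w$ columns. ∎

**Lemma 3.6.** *Let $T=N$. For every spread walk, the sets $B_1,\dots,B_S$ assemble $[0,T]$.*

*Proof.* *An accepted input.* For $1\le j<T$, write $\xi_j=(x_j,y_j)$. Let $z_j=z_{y_j,k}$ if $\xi_j$ is the $k$-th visit to its site. Choose $x_0\in W$ and bits $a_j$ with $x_{j+1}=x_j\cdot a_j$ for $0\le j\le T-2$. Consider the path

$$s\to(u_{x_0}^{a_0},z_1)\to(u_{x_1},z_1)\to(u_{x_1}^{a_1},z_2)\to(u_{x_2},z_2)\to\cdots\to(u_{x_{T-1}},z_{T-1})\to t.\tag{5}$$

Its cells in main rows are distinct by the choice of the columns. Each cell in an auxiliary row determines the next cell. So the path is simple.

Let $\pi$ be the input that switches on exactly the inputs $X$ used in (5) and all inputs $Y(u_x,a,u_{x\cdot a})$. Then $F(\pi)=1$. Let $H_0$ be the digraph of $\pi$, restricted to $s$, $t$ and the cells with both coordinates active. All its out-degrees are at most one, so a walk starting on (5) must follow (5).

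Let $V_g$ consist of $s$, $t$ and the cells of $I_g$. Obtain $H_g$ from $H_{g-1}$ by transitively closing the subgraph induced on $V_g$. Call a colouring of $V_g$ *$g$-closed* if no arc of $H_g$ inside $V_g$ goes from colour $1$ to colour $0$. Such a colouring is admissible in each column, because $H_0$ contains all the shared arcs between active cells that $\pi$ switches on.

*Claim. If $\alpha$ is balanced on $I_g$ and induces a $g$-closed colouring, then $v_g(\alpha)\ge g(\pi)$.*

We use induction on $g$. For constants, and for inputs that are $0$ in $\pi$, the claim follows from Lemma 3.1(c).

An input that is $1$ in $\pi$ has only active coordinates, so they lie in $I_g$. It equals $1$ under every extension of $\alpha$. For an input $X$, this holds because the colouring is closed. For an input $Y$, it holds because balance gives $\alpha(u_x^a)\subseteq\alpha(u_{x\cdot a})$. Lemma 3.1(c) again applies.

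Now let $g=\varphi(g_1,g_2)$ and $g'\in\{g_1,g_2\}$. Let $J$ be the set of active coordinates in $R_{g'}$, so that $J\subseteq I_g\cap I_{g'}$. Let $A$ consist of $s$ and the cells of $J$ that have colour $1$ under $\alpha$. Give a vertex of $V_{g'}$ colour $1$ exactly when it lies in $A$ or is the head of an arc of $H_{g'}$ from $A$.

Since $H_{g'}\subseteq H_g$ and $\alpha$ induces a $g$-closed colouring, this leaves the colours of $s$, $t$ and the cells of $J$ unchanged. Since $H_{g'}$ is transitive on $V_{g'}$, the new colouring is $g'$-closed. By Lemma 3.5, it is induced by a balanced $\alpha'$ on $I_{g'}$ that extends $\alpha|_J$. Lemma 3.1(a) and the induction hypothesis give

$$v_{g'}(\alpha)=v_{g'}(\alpha|_J)=v_{g'}(\alpha')\ge g'(\pi).$$

Lemma 3.1(b) now proves the claim.

*The output.* Suppose that $H_S$ has no arc $s\to t$. Give colour $1$ to $s$ and its out-neighbours in $V_S$, and colour $0$ to the rest of $V_S$. This colouring is $S$-closed. By Lemma 3.5 with $J=\emptyset$, a balanced $\alpha$ induces it. The claim gives $v_S(\alpha)\ge1$. But the output is $0$ for every $c$, which contradicts Lemma 3.1(c). So $H_S$ contains the arc $s\to t$.

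*Positions.* Give position $0$ to $s$ and the first cell of (5), and position $T$ to $t$. For $1\le j<T$, give position $j$ to $(u_{x_j},z_j)$ and, if $j<T-1$, also to $(u_{x_j}^{a_j},z_{j+1})$. By the definition of $B_g$, if a vertex of (5) lies in $V_g$, its position is present at time $g$.

By induction on $g$, every arc of $H_g$ starting on (5) either stays within one position or spans an interval assembled by time $g$. Indeed, a new arc shortcuts a path of $H_{g-1}$ inside $V_g$, and the intervals of that path can be joined at time $g$. Applied to $s\to t$, this proves the lemma. ∎

We can now prove the main result of this section.

**Theorem 3.7.** *For fixed $0<\delta\le1$, all sufficiently large $D$ and all $1\le h<D$, every monotone real circuit computing $F$ has size $\Omega(2^{4D+h}/D^{11})$.*

*Proof.* We may assume that $S\le2^{5D}$. Let $T=N=4^D$.

Within one residue class of indices modulo $D$, the sites $\xi_j$ are independent and uniform. A given site therefore occurs at least $3D$ times among the indices $1\le j<T$ of a given class with probability at most $1/(3D)!$. So the walk is spread with probability at least $1-DN/(3D)!\ge1/2$.

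By Lemma 3.6, the bound of Lemma 3.3 is at least $1/2$. The fraction in that bound is thus at least $1/4$. With $\kappa=3w^2$ and $d=3D^2$, this gives $\mu=\Omega(2^{4D}/D^{10})$. Lemma 3.4 completes the proof. ∎

## 4. Application to fuzzy simulations

In this section, we express $F$ as one entry of a greatest simulation. The rows become vertices of $G$, and the columns are represented in $G'$. A single edge of $G$ then acts in every column, as an input $Y$ does.

**Definition 4.1.** Take the edge labels $\mathsf n,\mathsf e,0,1$ and a vertex label $p_u$ for each $u\in U$. Only the edges listed below are permitted. They have degree $1$ unless stated otherwise.

The vertices of $G$ are the rows and a vertex $x_\star$. Its edges are

$$x_\star\xrightarrow{\mathsf e}u,\qquad u\xrightarrow{\mathsf n}u,\qquad u\xrightarrow{a}u^a,\qquad u^a\xrightarrow{\mathsf e}u'\ \text{ with degree }Y(u,a,u').$$

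We put $L(u^0)(p_u)=L(u^1)(p_u)=1$. All other label degrees of $G$ are $0$.

The vertices of $G'$ are $\top$ and two vertices $\langle z,o\rangle$ and $\langle z,o\rangle^?$ for each $z\in C\cup\{\star\}$ and $o\in O_z$. Its edges are:

- for each $z$, an $\mathsf n$-cycle through all the vertices $\langle z,o\rangle$;
- an $\mathsf e$-loop at each $\langle z,o\rangle$;
- for $o=(a,z')$, $a$-edges from $\langle z,o\rangle$ to $\langle z,o\rangle^?$ and to $\langle z',\mathrm{stop}\rangle$;
- a $0$-edge from each $\langle z,\mathrm{stop}\rangle$ to $\langle z,\mathrm{stop}\rangle^?$;
- an $r$-edge to $\top$ from every vertex, including $\top$, that so far has no outgoing $r$-edge.

We put $L'(\langle z,o\rangle^?)(p_u)=1-X(u,z,o)$. All other label degrees of $G'$ are $1$.

**Lemma 4.2.** *For each $o\in O_\star$, the pair $(x_\star,\langle\star,o\rangle)$ fails if and only if $F=1$.*

*Proof.* No pair $(x,\top)$ fails. Hence $(x,\langle z,o\rangle^?)$ fails exactly when $x$ is some $u^a$ with $X(u,z,o)=1$. For the remaining pairs, the two rules of Section 2.1 reduce to the following.

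- The pair $(u,\langle z,o\rangle)$ fails if $u$ fails with the next vertex on the $\mathsf n$-cycle.
- It also fails if $X(u,z,o)=1$ and either $o=\mathrm{stop}$, or $o=(a,z')$ and $(u^a,\langle z',\mathrm{stop}\rangle)$ fails.
- The pair $(u^a,\langle z,o\rangle)$ fails if $(u',\langle z,o\rangle)$ fails for some $u'$ with $Y(u,a,u')=1$.
- The pair $(x_\star,\langle z,o\rangle)$ fails if some $(u,\langle z,o\rangle)$ fails.

These rules describe backward reachability from $t$ in the digraph of Section 3.1. For $z\in C$, the pair $(\rho,\langle z,o\rangle)$ thus fails exactly when the cell $(\rho,z)$ reaches $t$. The rules for $z=\star$ then give the assertion. ∎

**Theorem 4.3.** *Fix $0<\varepsilon<1$, and let $n$ be sufficiently large.*

*(a) Take the complete frame with $|V|=|V'|=n$, five edge labels and no vertex labels. Every monotone program that computes one fixed entry of the greatest fuzzy simulation for all crisp inputs has size $\Omega(n^{5-\varepsilon})$.*

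*(b) Let $n\le m\le n^2$. There is a frame with at most $n$ vertices, at most $m$ permitted edges, four edge labels and at most $n$ vertex labels, together with an entry for which every such program has size $\Omega(mn^{3-\varepsilon})$.*

*Both statements also hold for directed simulations in split form.*

*Proof.* (b) Put

$$\delta=\varepsilon/16,\qquad D=\left\lfloor\frac{\log n}{1+3\delta}\right\rfloor,\qquad h=\min\{D-1,\ 1+\lfloor\log(m/n)\rfloor\}.$$

The frame of Definition 4.1 has $O(2^Dd^2b^2)$ vertices and vertex labels, which is $o(n)$. It has $O(2^Dd^2b^2+2^{D+h}b^2)$ permitted edges, which is $o(2^hn)$ and hence $o(m)$.

Take a monotone program for an entry $(x_\star,\langle\star,o\rangle)$. Substitute the degrees of Definition 4.1, and replace every positive line $g$ by $1-g$. All operations become non-decreasing, and the non-constant inputs become the inputs $X$ and $Y$. By Lemma 4.2, we obtain a monotone real circuit for $F$ of the same size.

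We have $2^D\ge n^{1-3\delta}/2$ and $2^h\ge\min\{2^{D-1},m/n\}\ge2^{D-1}m/n^2$. Hence $2^{4D+h}=\Omega(mn^{3-15\delta})$. Theorem 3.7 gives (b).

(a) Use the same construction with $m=n^2$, and remove its vertex labels $p_1,\dots,p_k$ as follows. Add to $G$ vertices $\omega_1,\dots,\omega_k$, with $0$-edges $\omega_i\to\omega_{i-1}$ for $i>1$ and a $1$-loop at $\omega_1$. Add a copy $\omega'_1,\dots,\omega'_k$ to $G'$. The pair $(\omega_i,\omega'_j)$ fails exactly when $i\ne j$.

Using a fifth edge label $\mathsf t$, put

$$E_{\mathsf t}(x,\omega_i)=L(x)(p_i),\qquad E'_{\mathsf t}(x',\omega'_i)=L'(x')(p_i)$$

for the old vertices $x,x'$. On old pairs, the condition for $\mathsf t$ in (1) is exactly the former label condition. The signs of the inputs are unchanged. There are still $o(n)$ vertices, so we can embed both graphs in the complete frame, with all unused degrees equal to $0$. The proof of (b) applies.

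Finally, in the split form, set all the degrees in (2) to $0$. That conjunct becomes $1$, and the program computes a simulation. ∎

By Lemma 2.2, both bounds are optimal up to the factor $n^\varepsilon$.

We now allow decisions but give up the linear order. Let the truth values lie in the direct power $[0,1]^k$, with coordinatewise Gödel operations. Call an algorithm *monotone* if, in every run, the values it reads and creates form a monotone program applied coordinatewise. Its choice of the next line may depend arbitrarily on the input and on random bits.

**Corollary 4.4.** *For each frame in Theorem 4.3, there are a dimension $k$, exponential in the number of inputs, and an input over $[0,1]^k$ with the following property. Every run of a monotone algorithm that returns the correct entry has at least as many lines as stated in that theorem.*

*Proof.* Let the $k$ coordinates enumerate all crisp inputs. Greatest simulations over a direct power are computed coordinatewise. So the lines of a correct run form one monotone program that is correct for all crisp inputs. ∎

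**Remark 4.5.** Since only crisp inputs are used, Theorem 4.3 also holds over the product and Łukasiewicz structures.

The sign condition cannot be dropped from the theorem. Without it, a program on crisp inputs can simulate any Boolean circuit. One round of (1) is a constant number of Boolean matrix products, so Strassen's algorithm would give size $O(n^{4.81})$ in part (a). For the same reason, the theorem does not cover programs for directed simulation that rely on the two copies of each degree being equal.

## 5. Related work

We first consider algorithms and lower bounds for simulations.

- Time $O((m+n)n)$ was achieved for crisp simulations in [7, 8], for fuzzy simulations over the Gödel structure in [9], and for fuzzy directed simulations in [1]. These algorithms choose their steps adaptively, and Theorem 4.3 does not bound their running time.
- Iterative computation of fuzzy simulations was developed by Ćirić et al. [3]. Lemma 2.2 is a routine unrolling, in the spirit of Knuth's generalization of Dijkstra's algorithm [10] and of circuits for Datalog [11]. We include it only to show tightness.
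- Cairo and Rizzi [12] reduced Boolean matrix multiplication to simulation. That product needs cubic monotone Boolean circuits [13, 14], which yields the earlier bound mentioned in the introduction. Groote and Martens [15] proved a quadratic time lower bound under the strong exponential time hypothesis. Our bound is unconditional, but concerns a restricted model.

Fixed schedules have also been studied for other fixed-point problems.

- Eppstein [16] showed that Bellman–Ford is optimal or nearly optimal among non-adaptive sequences of edge relaxations. Frisk et al. [17] study relaxation algorithms for Datalog over semirings.
- Jukna and Schnitger [18] bounded $(\min,+)$ circuits for walks of prescribed length. Fan, Koutris and Roy [19] study the depth of circuits for Datalog.

Our proof draws on several known ideas.

- Lemma 3.1 is a version of Razborov's approximation method [20], which was extended to real gates in [4, 5]. Passing from small monotone circuits to arguments about few coordinates at a time also underlies the lifting theorems of [21, 22].
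- Defeating a fixed schedule with a random path is Eppstein's idea [16]. Lemma 3.3 must also allow shortcuts between distant positions. Its joining rule resembles the Catalan percolation of Gravner and Kolesnik [23].
- The restriction and extension of assignments in Lemma 3.6 follow the pattern of existential pebble games [24]. Producing many locally free bits from few variables is reminiscent of Razborov's hardness condensation [25].

The steps specific to simulation are Lemmas 3.4 and 3.5. Together they show that a circuit gains almost nothing from the repetition of each edge degree across the net.

## 6. Conclusions

Over a fixed signature with five edge labels, the smallest monotone programs for the greatest fuzzy simulation over the Gödel structure have size $n^{5-o(1)}$. The same holds for directed simulations in split form. Consequently, the cubic bound of [1] cannot be attained by a monotone program. Nor can it be extended, by a monotone algorithm, to arbitrary direct powers of the Gödel structure.

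Two questions remain open. The first is whether the bound $\Omega(mn^{3-\varepsilon})$ holds for sparse graphs over a fixed signature. The second is how small a program over $\wedge,\vee,\Rightarrow$ can be if it may violate the sign condition but must be correct on all fuzzy inputs.
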